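# A Context Example is Worth an Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In-Context Risk Minimization (ICRM) adapts a classifier to a new environment by attending to unlabeled examples from it. Two questions about this proposal have remained open. Is attention the right way to read a context? And how many training environments does it take to learn to read one? We answer both for binary labels, with no parametric, smoothness or dimension assumptions. First, for every family of environments closed under mixing, every query and every context length, *one attention head* is minimax optimal among all in-context predictors, up to an absolute constant. Second, under bounded density ratios, such a head is learned by an unregularized least-squares form of ICRM. With $m$ training environments and $t$ context examples, it attains in new environments the minimax rate for context length $\min(m,t)$, and no learner has a better worst-case rate. A version of this result holds for arbitrary distributions over environments. In contrast, minimizing the ICRM objective over all predictors can be worse than ignoring the context until $m$ is exponential in $t$.

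## 1 Introduction

A classifier is rarely deployed under the conditions in which it was trained. Domain generalization asks for predictors that survive this change, and pooled empirical risk minimization (ERM) has proved hard to beat at it (Gulrajani and Lopez-Paz, 2021).

Gupta, Jegelka, Lopez-Paz and Ahuja (2023) proposed to treat the unlabeled inputs already seen at test time as the prompt of a transformer. Their method, ICRM, should then *zoom in* on the risk minimizer of the test environment. They argue that invariance discards too much of the context, that marginal transfer compresses it too early, and that attention keeps what each query needs.

Their theory leaves much of this argument open. Their in-distribution convergence theorem assumes that a suitable amortization function exists, and gives no rate. Their out-of-distribution theorem concerns a separate algorithm for Gaussian latent variables. Neither says whether attention is enough, or whether training on finitely many environments teaches a model to adapt to a new one.

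This paper proves that both hold in considerable generality.

- **One head is enough.** Suppose a predictor of any depth and size meets an error guarantee on all mixtures of a family of environments. Then one attention head meets it too, up to an absolute constant (Theorem 1).
- **One environment per example is enough, and is needed.** Under bounded density ratios, a head trained on $m$ environments makes optimal use of about $m$ context examples in new ones. In the worst case, no learner can use more (Theorems 2 and 3). Theorem 4 removes the density-ratio assumption.
- **The restriction to heads matters.** Unrestricted ICRM can need exponentially many environments to do the same job. Summarizing the context before seeing the query can need memory linear in its length (Propositions 1 and 2).

Section 2 sets up the problem and Section 3 introduces the heads. Section 4 gives the algorithm and the main theorems. Section 5 relates them to invariance and marginal transfer, and Section 6 discusses their limits. Proofs are in Appendix A and related work is in Appendix B.

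## 2 The problem of generalizing from context

Inputs lie in an arbitrary $\sigma$-finite measure space $(\mathcal X,\mu)$, and labels lie in $\{0,1\}$. An *environment* $e$ is a joint density $p^e(x,y)$, specified at every point. Its input marginal is $p^e(x)$, and its risk minimizer is $\eta^e(x)=p^e(x,1)/p^e(x)$.

An in-context predictor $h(x;C)$ receives a query $x$ and a context $C=(x_1,\dots,x_t)$ of independent unlabeled inputs from $e$. Its *regret* at $x$ is its excess squared loss,
$$R^e_t(h;x)=\mathbb E_C\big(h(x;C)-\eta^e(x)\big)^2 .$$

Let $\mathcal E$ be any set of environments. Deployment data may mix several of them, so we ask for guarantees on all finite mixtures, which we call *blends*. Many standard families already contain their blends: label shift, covariate shift, shifts in the weights of latent subpopulations, and divergence or Wasserstein balls. Write $\mathcal E_x$ for the set of blends with $p^e(x)>0$. We consider only queries for which it is nonempty.

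Two environments are hard to tell apart from $t$ inputs when
$$D(e,e')=\int\frac{(p^e-p^{e'})^2}{p^e+p^{e'}}\,d\mu$$
is at most $1/t$. This divergence involves only the input marginals. The disagreement that survives a context of length $t$ is the *modulus*
$$\omega_t(x)=\sup\big\{|\eta^e(x)-\eta^{e'}(x)|:\ e,e'\in\mathcal E_x,\ D(e,e')\le 1/t\big\}.$$

A learner does not know $\mathcal E$. It receives environments $e_1,\dots,e_m$ drawn independently from a distribution $\Pi$ on $\mathcal E$. As in the theory of Gupta et al., it knows the distribution of each training environment. Its output $\hat h$ is evaluated in a fresh environment:
$$\mathcal R(\hat h)=\mathbb E_{e_1,\dots,e_m}\,\mathbb E_{e\sim\Pi}\,\mathbb E_{X\sim p^e}\,R^e_t(\hat h;X).$$
Expectations of $\omega_t(X)^2$ use the same law of $X$, and are outer expectations if necessary. Densities are jointly measurable in $(e,x)$.

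## 3 Attention heads and in-context learning

A *head* consists of two kernels $f_0,f_1:\mathcal X^2\to\mathbb R$ and two context-free predictors $\eta_0\le\eta_1$, its *anchors*. It predicts
$$h(x;C)=\frac{S_0\,\eta_0(x)+S_1\,\eta_1(x)}{S_0+S_1},\qquad S_y=\Big[\frac1t\sum_{i=1}^t f_y(x,x_i)\Big]_+ ,\tag{1}$$
with $h=\eta_0(x)$ when $S_0=S_1=0$. Each context example is compared with the query once. Context examples are never compared with one another.

This is one softmax head followed by a readout. To see this, let $v_1=(1,0)$, $v_2=(0,1)$ and $v_3=(-1,-1)$. Every vector in the plane is a strictly positive combination of these, so
$$(f_0,f_1)(x,x')=\sum_{r=1}^3 \exp\big(\zeta_r(x,x')\big)\,v_r$$
for some scores $\zeta_r$. Give each example three tokens, with scores $\zeta_r$ and fixed values $v_r$. Softmax attention returns a positive multiple of $\sum_i(f_0,f_1)(x,x_i)$, and the multiple cancels in (1). We place no restriction on the score functions.

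## 4 Adaptive domain generalization with one head

Our first result finds the best guarantee available to any in-context predictor, and shows that a head attains it.

**Theorem 1 (Minimax zoom-in).** *For every family $\mathcal E$, query $x$ and context length $t\ge1$,*
$$\frac{\omega_t(x)^2}{16}\ \le\ \inf_{\text{all }h}\ \sup_{e\in\mathcal E_x}R^e_t(h;x)\ \le\ \inf_{\text{heads }h}\ \sup_{e\in\mathcal E_x}R^e_t(h;x)\ \le\ 94\,\omega_t(x)^2 .$$

The difficulty is that $\eta^e(x)$ is a ratio. Its denominator may vary over arbitrarily many orders of magnitude. Its numerator and denominator may each be much harder to estimate than the ratio itself. The proof shows that closure under mixing forces two particular linear combinations of them to be estimable, with just the required relative accuracy.

Next we learn the head from training environments. We call the procedure **ICRM-Head**.

- Choose a training length $s$, and let $F_y(x;C)=\frac1s\sum_{i\le s}g_y(x,x_i)$ for kernels $g_0,g_1$.
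- Draw a training environment uniformly, and draw from it a context $C$ and the next example $(X,Y)$. Independently draw $X'$ from the pooled training inputs. Minimize, over all kernels,
$$\mathbb E\big[F_0(X';C)^2+F_1(X';C)^2-2F_Y(X;C)\big].\tag{2}$$
- Take the anchors $\hat\eta_0=\min_j\eta^{e_j}$ and $\hat\eta_1=\max_j\eta^{e_j}$. At test time, use (1) with
$$f_1=g_1-\hat\eta_0(x)(g_0+g_1),\qquad f_0=\hat\eta_1(x)(g_0+g_1)-g_1 .$$

Thus ICRM-Head predicts the next labeled example under a quadratic score, and then conditions on the query. When $F_0+F_1>0$, its output is $F_1/(F_0+F_1)$ clipped to the anchors.

Objective (2) has a closed-form solution. Let $\pi_j=p^{e_j}/\sum_kp^{e_k}$ be the posterior of training environment $j$ given one input, and let $K_{jk}=\int p^{e_j}\pi_k\,d\mu$. Up to a positive factor depending only on $x$,
$$g_y(x,x')=s\,\pi(x')^\top\big(I+(s-1)K\big)^{-1}\big(p^{e_j}(x,y)\big)_{j\le m}.\tag{3}$$

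Say that $\mathcal E$ has *overlap* $\kappa$ if $p^e(x)\le\kappa\,p^{e'}(x)$ for all $e,e'\in\mathcal E$ and all $x$. This says nothing about labels.

**Theorem 2 (Learned ood zoom-in).** *Let $\mathcal E$ have overlap $\kappa$. For every $\Pi$ on $\mathcal E$, every $m\ge1$ and all $1\le s\le t$, ICRM-Head satisfies*
$$\mathcal R(\hat h)\le 96\,\kappa\Big(1+\frac{\kappa s}{m}\Big)^2\,\mathbb E\,\omega_s(X)^2 .$$

No measure of model capacity appears, although the kernels are unrestricted. The sampling noise of the context is itself a sufficient regularizer. The theorem also gives length generalization: a head trained at length $s$ keeps its guarantee at every longer length.

The choice $s=\min(m,t)$ cannot be improved in the worst case. Call $\Omega:\mathbb N\to(0,1]$ a *rate* if $\Omega(s)$ is nonincreasing and $s\,\Omega(s)^2$ is nondecreasing. For example, $s^{-\alpha}$ is a rate for $0\le\alpha\le1/2$. Let $\mathcal M(\kappa,\Omega)$ contain all problems $(\mathcal X,\mathcal E,\Pi)$ that have overlap $\kappa$ and satisfy $\mathbb E\,\omega_s(X)^2\le\Omega(s)^2$ for every $s$.

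**Theorem 3 (One environment per example).** *For every rate $\Omega$, every $\kappa\ge3$ and all $m,t\ge1$,*
$$\frac{\Omega(\min(m,t))^2}{200}\ \le\ \inf_{\text{learners}}\ \sup_{\mathcal M(\kappa,\Omega)}\mathcal R(\hat h)\ \le\ 96\,\kappa(1+\kappa)^2\,\Omega(\min(m,t))^2 .$$
*The upper bound is attained by ICRM-Head, which knows neither $\Omega$ nor $\kappa$.*

Finally we remove overlap. Its role is taken by a quantity computed from the training environments,
$$N=\int\max_{j\le m}p^{e_j}\,d\mu .$$
The ratio $N/m$ is the best accuracy with which one can guess the training environment from a single input. Under overlap, $N\le\kappa$.

**Theorem 4 (Distribution-free ood zoom-in).** *Let $\Pi$ be any distribution over environments. Fix $x$, $t$, $m$ and $\delta\in(0,1)$. Let $\hat\omega$ be the modulus $\omega_t(x)$ of the training family $\{e_1,\dots,e_m\}$, taken to be zero if all its members vanish at $x$. There is a head $\hat h$, computed from the training environments, such that with probability at least $1-\delta$,*
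$$\Pi\big\{e:\ p^e(x)>0,\ R^e_t(\hat h;x)>1120\,\hat\omega^2\big\}\ \le\ C_0\,\frac{tN\log^2(2m)+\log(1/\delta)}{m},$$
*where $C_0$ is an absolute constant.*

*Conversely, let $t$ exceed an absolute constant and let $B\ge2$ be an integer. For every learner there is a problem with $N\le B$ on which the left side has expectation at least an absolute constant times $\min(1,tB/m)$.*

Since $\hat\omega\le\omega_t(x)$, this head meets the minimax guarantee of Theorem 1, up to a constant, in all but the stated fraction of new environments. They need not be blends of the training environments.

As an example, take the Gaussian model of Gupta et al. with one common covariance, class means ranging over two disjoint compact sets, and any diffeomorphic mixing map. Then $N$ is bounded and $\omega_t(x)\to0$ (Appendix A.6). So Theorem 4 gives out-of-distribution zoom-in without identifying the mixing map.

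## 5 Heads under the lens of invariance

Gupta et al. suggest that the act of zooming in can be invariant even when no context-free predictor is. The proof of Theorem 1 identifies the invariant object. It is the pair of kernels. In every blend,
$$\Big|\mathbb E_{X'\sim p^e}f_1(x,X')-p^e(x)\big(\eta^e(x)-\eta_0(x)\big)\Big|\le(1+\sqrt2)\,\omega_t(x)\,p^e(x),$$
and the symmetric relation holds for $f_0$. Uniform zoom-in is possible exactly when $\omega_t(x)\to0$, and then two averages suffice as the amortization function.

An unrestricted learner need not find this mechanism. It can instead ask which training environment best explains the context, and copy that environment's predictor. This produces the harmful zoom-in that Gupta et al. warn about.

**Proposition 1 (Toxic zoom-in).** *Let $8\le m\le e^{t/110}/200$. There is a problem with overlap $3$ and $\mathbb E\,\omega_s(X)^2\le50/s$ for all $s$ on which:*

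1. *the minimizer of the ICRM objective over all predictors has $\mathcal R\ge0.24$, for either cross-entropy or squared loss;*
2. *pooled ERM has $\mathcal R\le0.141$;*
3. *ICRM-Head has $\mathcal R=O(1/\min(m,t))$.*

Marginal transfer restricts the learner in another way: it summarizes the context before seeing the query.

**Proposition 2 (The price of summarizing early).** *For every $n$ there is a problem with overlap $3$ and $\omega_t(x)^2\le12n/t$ for all $x,t$, with the following property. Every predictor that sees the context only through a query-independent summary of at most $n/2$ bits has $\mathcal R\ge1/200$, for all $m$ and $t$.*

Take $n$ to be a small multiple of $t$. A head then has small regret using two numbers per query, while a summary needs order $t$ bits. Conversely, (3) depends on the context only through the mean of $\pi(x_i)\in\mathbb R^m$. So under overlap, $m=t$ real coordinates suffice. In this sense the linear growth anticipated by Gupta et al. is the right order.

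## 6 Discussion

For families closed under mixing, one head extracts everything that a context can guarantee. Under overlap, training environments and context examples enter the worst-case rate only through their minimum. A longer context window can therefore be wasted unless the number of environments grows with it.

These results have limits.

- Theorem 1 is a statement about each query and about all blends. A nonlinear predictor can do better on a particular nonconvex family. It can also do better when regret is averaged over queries before taking the worst case, as in sparse estimation (Donoho and Johnstone, 1998). For averaged regret, our optimality statement is Theorem 3.
- We count environments. We do not count samples within an environment, or the size of the network that computes the scores. We report no experiments.
- We use squared loss. When the anchors lie in $[\alpha,1-\alpha]$, the excess cross-entropy of a head is between $2$ and $1/(\alpha(1-\alpha))$ times its regret. Cross-entropy near deterministic labels remains open, as do sharp results for many classes.

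## Appendix A. Theorems and Proofs

Unless stated otherwise, the query $x$ is fixed. Write $b_e=p^e(x)$, $\eta^e=\eta^e(x)$, $P^eg=\int g\,p^e\,d\mu$ and $c_0=1+\sqrt2$, and let $0/0=0$. Define
$$L_\theta(e)=p^e(x,1)-\theta\,b_e=b_e(\eta^e-\theta).$$
Both $b_e$ and $L_\theta(e)$ are affine in $e$.

Blending two environments with a common third brings them closer:
$$D\big(\lambda e+(1-\lambda)e'',\ \lambda e'+(1-\lambda)e''\big)\le\lambda\,D(e,e').\tag{4}$$
Indeed, the numerator of the integrand is multiplied by $\lambda^2$, and the new denominator is at least $\lambda$ times the old one.

### A.1 Proof of Theorem 1

Let $\omega=\omega_t(x)$. Let $\eta_0$ and $\eta_1$ be the infimum and supremum of $\eta^e$ over $\mathcal E_x$. The first lemma is the key step.

**Lemma 1 (From a ratio to linear functionals).** *If $e,e'\in\mathcal E_x$, $D(e,e')\le1/t$ and $\theta\in\{\eta_0,\eta_1\}$, then*
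$$|L_\theta(e)-L_\theta(e')|\le c_0\,\omega\,(b_e+b_{e'}).$$

*Proof.* By continuity in $\theta$, it suffices to treat $\theta=\eta^{e''}$ with $e''\in\mathcal E_x$. Then $L_\theta(e'')=0$. Write $L,L',b,b'$ for the values at $e,e'$.

Blend both $e$ and $e'$ with $e''$ as in (4). The two blends still have divergence at most $1/t$. Their risk minimizers are
$$\theta+\frac{L}{b+u}\quad\text{and}\quad\theta+\frac{L'}{b'+u},\qquad\text{where } u=\frac{(1-\lambda)\,b_{e''}}{\lambda}.$$
As $\lambda$ ranges over $(0,1]$, $u$ ranges over $[0,\infty)$. So for every $u\ge0$,
$$|Lb'-L'b+u(L-L')|\le\omega(b+u)(b'+u).$$
Taking $u=0$ gives $|Lb'-L'b|\le\omega bb'$. The triangle inequality then gives, for $u>0$,
$$|L-L'|\le\omega\big(b+b'+u+2bb'/u\big).$$
Choose $u=\sqrt{2bb'}$ and use $2\sqrt{bb'}\le b+b'$. ∎

The next lemma adapts the duality argument for affine estimators (Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019) to a tolerance that varies with the environment.

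**Lemma 2.** *Let $L$ and $w\ge0$ be affine functions on a convex set $\mathcal K$ of environments, and let $w_*=\inf_{\mathcal K}w$. Suppose that $|L(e)-L(e')|\le w(e)+w(e')$ whenever $D(e,e')\le1/t$. Then there are $\phi:\mathcal X\to[-1,1]$ and $c\in\mathbb R$ such that $\psi=4tw_*\phi+c$ satisfies, for all $e\in\mathcal K$,*
$$|P^e\psi-L(e)|+2tw_*P^e\phi^2\le w(e),\tag{5}$$
$$\mathbb E\Big(\frac1t\sum_i\psi(x_i)-L(e)\Big)^2\le w(e)\max\{w(e),8w_*\}.\tag{6}$$

*Proof.* We first show that all pairs satisfy
$$L(e)-L(e')\le w(e)+w(e')+2tw_*D(e,e').\tag{7}$$
Only the case $k=tD(e,e')>1$ needs an argument. Apply (4) with $\lambda=1/k$ and any $e''\in\mathcal K$. The hypothesis applies to the two blends. Multiplying it by $k$ gives
$$L(e)-L(e')\le w(e)+w(e')+2(k-1)\,w(e'').$$
Taking the infimum over $e''$ proves (7).

For $\phi$ in the unit ball of $L^\infty(\mu)$, define
$$G(\phi;e,e')=L(e)-L(e')-w(e)-w(e')-2tw_*\!\int\big[2(p^e-p^{e'})\phi-(p^e+p^{e'})\phi^2\big]d\mu .$$
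The integral is maximized at $\phi=(p^e-p^{e'})/(p^e+p^{e'})$, where it equals $D(e,e')$. So $\min_\phi G\le0$ for every pair, by (7).

We use the minimax theorem of Fan (1953). It states that $\min\sup=\sup\min$ for a real function that is convex and lower semicontinuous on a compact convex set in its first argument, and concave on a convex set in its second.

Here the unit ball is weak-\* compact, and $G$ is affine in $(e,e')$. Also, $G$ is convex and weak-\* lower semicontinuous in $\phi$, because $P^e\phi^2=\sup_{|\chi|\le1}P^e(2\phi\chi-\chi^2)$. Hence a single $\phi$ has $G\le0$ for all pairs. That is,
$$L(e)-w(e)-4tw_*P^e\phi+2tw_*P^e\phi^2\ \le\ L(e')+w(e')-4tw_*P^{e'}\phi-2tw_*P^{e'}\phi^2 .$$
Any $c$ between the supremum of the left side and the infimum of the right side gives (5).

For (6), put $v=2tw_*P^e\phi^2\in[0,w(e)]$. The bias is at most $w(e)-v$ in absolute value. The variance is at most $(4tw_*)^2P^e\phi^2/t=8w_*v$. The sum $(w(e)-v)^2+8w_*v$ is convex in $v$, so it is largest at an endpoint. ∎

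**Lemma 3 (Readout).** *Let $\theta_0\le\eta\le\theta_1$ and $b>0$. Put $T_1=b(\eta-\theta_0)$ and $T_0=b(\theta_1-\eta)$. If $h$ is given by (1) with anchors $\theta_0,\theta_1$ and $S_y=[\hat T_y]_+$, then*
$$b\,|h-\eta|\le\max_y|\hat T_y-T_y| .$$

*Proof.* We have $h=(1-\tau)\theta_0+\tau\theta_1$ for some $\tau\in[0,1]$ with $(1-\tau)S_1=\tau S_0$. Hence
$$b(h-\eta)=\tau T_0-(1-\tau)T_1=\tau(T_0-S_0)-(1-\tau)(T_1-S_1).$$
Since $T_y\ge0$, we have $|S_y-T_y|\le|\hat T_y-T_y|$. ∎

*Upper bound.* By Lemma 1, we may apply Lemma 2 on $\mathcal E_x$ to $T_1=L_{\eta_0}$ and to $T_0=-L_{\eta_1}$, with $w(e)=c_0\omega b_e$. Use the two resulting functions $\psi$ as $f_1(x,\cdot)$ and $f_0(x,\cdot)$. Lemma 3 and (6) give
$$R^e_t(h;x)\le 2\cdot 8\,w(e)^2/b_e^2=16c_0^2\,\omega^2\le94\,\omega^2 .$$

*Lower bound.* We use Le Cam's two-point method. Let $D(e,e')\le1/t$, and let $P,Q$ be the densities of the two contexts. Since $(\sqrt p-\sqrt q)^2\le(p-q)^2/(p+q)$, we have $\int\sqrt{PQ}\ge(1-\frac1{2t})^t\ge\frac12$. Cauchy–Schwarz then gives $\int\frac{PQ}{P+Q}\ge\frac18$. Minimizing over $h$ pointwise,
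$$\frac{R^e_t(h;x)+R^{e'}_t(h;x)}2\ \ge\ \frac{(\eta^e-\eta^{e'})^2}{2}\int\frac{PQ}{P+Q}\ \ge\ \frac{(\eta^e-\eta^{e'})^2}{16}.\tag{8}$$
Take the supremum over such pairs. ∎

### A.2 Proof of Theorem 2

Under overlap all marginals have the same support, and we restrict attention to it.

**The minimizer.** For a target $L$, define
$$\ell_j(\psi)=\mathbb E_{C\sim(p^{e_j})^{\otimes s}}\Big(\frac1s\sum_{i\le s}\psi(x_i)-L(e_j)\Big)^2=\Big(1-\frac1s\Big)\big(P^{e_j}\psi-L(e_j)\big)^2+\frac1sP^{e_j}\big(\psi-L(e_j)\big)^2 .$$
The sum $\sum_{j=1}^m\ell_j$ is strictly convex. Its first-order condition is
$$\psi=\sum_j\pi_jz_j,\qquad z_j=sL(e_j)-(s-1)P^{e_j}\psi .$$
The matrix $K$ is a Gram matrix, hence positive semidefinite. So the minimizer is
$$\hat\psi_L=s\,\pi^\top\big(I+(s-1)K\big)^{-1}\big(L(e_j)\big)_j ,$$
which is linear in $L$.

Let $q$ be the pooled training marginal. Completing the square shows that (2) equals, up to a constant,
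$$\frac1m\sum_j\sum_y\int q(x)\;\mathbb E_{C\sim(p^{e_j})^{\otimes s}}\Big(F_y(x;C)-\frac{p^{e_j}(x,y)}{q(x)}\Big)^2d\mu(x).$$
It is therefore minimized by $q(x)\,g_y(x,\cdot)=\hat\psi_L$ with $L(e)=p^e(x,y)$. This proves (3). The factor $q(x)$ cancels in (1), and we drop it. By linearity, $f_1(x,\cdot)$ is $\hat\psi_{L_\theta}$ at $\theta=\hat\eta_0$, and $f_0(x,\cdot)$ is $-\hat\psi_{L_\theta}$ at $\theta=\hat\eta_1$.

Let $e_0\sim\Pi$ be the test environment, define $\ell_0$ in the same way, and put $\gamma=\kappa s/m$.

**Lemma 4 (Context noise regularizes).** *For every fixed bounded target $L$ and every fixed bounded function $\psi^*$,*
$$\mathbb E\,\ell_0(\hat\psi_L)\le(1+\gamma)^2\,\mathbb E\,\ell_0(\psi^*).$$

*Proof.* Write $\ell_j(\psi)=\|A_j\psi-L(e_j)\|^2$, where $A_j\psi=\frac1s\sum_i\psi(x_i)$ and the norm is that of $L^2((p^{e_j})^{\otimes s})$. Every function $d$ satisfies $\frac1sP^{e_j}d^2\le\|A_jd\|^2\le P^{e_j}d^2$. Overlap therefore gives
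$$\|A_0d\|^2\le\gamma\sum_{j=1}^m\|A_jd\|^2 .$$

Let $\tilde\psi$ minimize $\sum_{j=0}^m\ell_j$, and take $d=\hat\psi_L-\tilde\psi$. Subtracting the two first-order conditions in direction $d$ yields
$$\sum_{j=1}^m\|A_jd\|^2=\langle A_0\tilde\psi-L(e_0),\,A_0d\rangle .$$
By Cauchy–Schwarz, $\|A_0d\|\le\gamma\,\ell_0(\tilde\psi)^{1/2}$. So $\ell_0(\hat\psi_L)\le(1+\gamma)^2\ell_0(\tilde\psi)$. Finally, exchangeability and optimality give
$$\mathbb E\,\ell_0(\tilde\psi)=\frac1{m+1}\,\mathbb E\sum_{j=0}^m\ell_j(\tilde\psi)\le\mathbb E\,\ell_0(\psi^*).\qquad∎$$

**The regret.** Put $\omega=\omega_s(x)$, $b_*=\inf_eb_e>0$ and $\bar b=\mathbb E\,b_{e_0}$. For the test context, let
$$\xi(\theta)=\frac1t\sum_{i\le t}\hat\psi_{L_\theta}(x_i)-L_\theta(e_0).$$
This is affine in $\theta$. Averaging $t\ge s$ examples leaves the bias unchanged and does not increase the variance.

For $\theta\in\{\eta_0,\eta_1\}$, apply Lemma 4 with the function $\psi^*$ supplied by Lemmas 1 and 2 at length $s$. Since $\max(b_e,8b_*)\le8\kappa b_*$, inequality (6) gives
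$$\mathbb E\,\xi(\theta)^2\le8\kappa\,c_0^2(1+\gamma)^2\omega^2\,b_*\bar b .$$

Let $W$ be the event $\hat\eta_0\le\eta^{e_0}\le\hat\eta_1$. The learned anchors lie in $[\eta_0,\eta_1]$, and $\xi$ is affine. So on $W$, Lemma 3 gives
$$b_{e_0}(\hat h-\eta^{e_0})^2\le\big(\xi(\eta_0)^2+\xi(\eta_1)^2\big)/b_* .$$
The event $W$ therefore contributes at most $94\kappa(1+\gamma)^2\omega^2\bar b$ to $\mathbb E[b_{e_0}(\hat h-\eta^{e_0})^2]$.

By exchangeability, $W$ fails with probability at most $2/(m+1)$. In that case the error is at most $\eta_1-\eta_0$.

To bound this range, cut the segment between any $e,e'\in\mathcal E$ into $k=\lceil\sqrt{\kappa s}\rceil$ equal pieces. Consecutive blends have divergence at most
$$\frac1{k^2}\int\frac{(p^e-p^{e'})^2}{2\min(p^e,p^{e'})}\,d\mu\le\frac{\kappa}{k^2}\le\frac1s .$$
Hence $\eta_1-\eta_0\le k\omega\le2\sqrt{\kappa s}\,\omega$. Since $b_{e_0}\le\kappa\bar b$, the failure of $W$ contributes at most
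$$8\kappa\gamma\,\omega^2\bar b\le2\kappa(1+\gamma)^2\omega^2\bar b .$$

Add the two contributions and integrate over $x$. The function $\bar b$ is the density of $X$, so the theorem follows. ∎

### A.3 Proof of Theorem 3

The upper bound is Theorem 2 with $s=\min(m,t)$. For the lower bound we use a family that will also serve for Theorem 4.

Let $\mathcal X=\{\star\}\cup([B]\times\{\pm1\}^n)$. Fix $\rho,\epsilon\in(0,\frac12]$ and signs $\sigma_{\beta j}$. Environment $(\beta,j)\in[B]\times[n]$ gives mass $\frac12$ to $\star$, and mass $2^{-n-1}(1+\rho z_j)$ to each point $(\beta,z)$. Its label probability is $\frac12+\epsilon\sigma_{\beta j}$ at $\star$, and $\frac12$ elsewhere. The input marginals do not depend on the signs.

**Lemma 5.** *In this family, $\omega_s$ vanishes away from $\star$, and*
$$\omega_s(\star)^2\le\epsilon^2\min\Big(4,\ \frac{6n}{\rho^2s}\Big).$$

*Proof.* The first claim is immediate. Take blends with weights $\lambda,\lambda'$. Put $d=\lambda-\lambda'$ and $M_\beta=\sum_j(\lambda_{\beta j}+\lambda'_{\beta j})$, so that $\sum_\beta M_\beta=2$.

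The functions $1,z_1,\dots,z_n$ are orthonormal on the cube. On block $\beta$, the two masses sum to at most $2^{-n-1}\cdot\frac32M_\beta$. Using Cauchy–Schwarz twice,
$$D\ \ge\ \sum_\beta\frac{\rho^2\|d_\beta\|_2^2}{3M_\beta}\ \ge\ \frac{\rho^2}{3n}\sum_\beta\frac{\|d_\beta\|_1^2}{M_\beta}\ \ge\ \frac{\rho^2\|d\|_1^2}{6n}.$$
The label probabilities at $\star$ differ by at most $\epsilon\|d\|_1$, and $\|d\|_1\le2$. ∎

Let $k=\min(m,t)$, $B=1$ and $\epsilon=\Omega(k)/5$, and let $\Pi$ be uniform. The overlap is at most $3$. In both cases below, $6n/\rho^2=48k$. Hence, for every choice of signs and every $s$,
$$\mathbb E\,\omega_s(X)^2\le24\,\epsilon^2\min(1,k/s)\le\Omega(k)^2\min(1,k/s)\le\Omega(s)^2 .$$
So the problem lies in $\mathcal M(\kappa,\Omega)$.

*Case $m\le t$.* Take $n=2m$, $\rho=\frac12$, and independent uniform signs. With probability at least $\frac12$, the test environment was not seen in training. Its sign is then independent of the prediction, so the expected regret at $\star$ is at least $\epsilon^2$. The query is $\star$ with probability $\frac12$. Some choice of signs therefore gives $\mathcal R\ge\epsilon^2/4$.

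*Case $t<m$.* Take $n=2$, $\rho=1/(2\sqrt t)$, and opposite signs. The two environments have $D=\rho^2/2\le1/t$. By (8), even a learner that knows $\Pi$ has $\mathcal R\ge\frac12\cdot(2\epsilon)^2/16=\epsilon^2/8$.

In both cases $\mathcal R\ge\Omega(k)^2/200$. ∎

### A.4 Proof of Theorem 4

We build a head that works in every training environment but is described by few of them.

**Parameters.** Call a training environment *active* if $b_e>0$. Let $\hat\eta_0,\hat\eta_1$ be the extreme values of $\eta^e$ over active environments, and put $\Delta=\hat\eta_1-\hat\eta_0$. Let $e_*$ be an active environment with the smallest density $b_*$ at $x$. Suppose for now that some environment is active and that $\Delta>0$.

Cut the segment between the two extreme environments into $2t$ equal pieces. Since $D$ is at most the $L^1$ distance, this shows $\Delta/(2t)\le\hat\omega\le\Delta$. So there is an integer $0\le r\le\log_2(2t)$ for which $\tilde\omega=2^{-r}\Delta$ lies in $[\hat\omega,2\hat\omega]$. Put $w(e)=c_0\tilde\omega b_e$ and $w_*=c_0\tilde\omega b_*$.

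Let $L$ be either $L_{\hat\eta_0}$ or $-L_{\hat\eta_1}$. Lemmas 1 and 2, applied to the blends of the active environments, provide $\phi^*$ and $c^*$ satisfying (5). At $e_*$, this gives $|c^*-L(e_*)|\le(4t+1)w_*$. Round $c^*$ to $c=L(e_*)+aw_*$, where $a$ is an integer with $|a|\le4t+1$ and $|c-c^*|\le w_*$.

For any $e$ with $b_e\ge b_*$, let $\nu_e=p^e\,b_*/b_e\le p^e$, and define
$$V_e(\phi)=\Big|4t\int\nu_e\phi\,d\mu+\frac{c-L(e)}{w(e)}\Big|+2t\int\nu_e\phi^2\,d\mu .$$
This is the left side of (5) divided by $w(e)$. Thus $V_e(\phi^*)\le2$ for every active environment.

**A perceptron over environments.** Start from $\phi_1=0$. While some active environment has $V_e(\phi_i)>3$, choose one. Write $\nu_i$ for its $\nu_e$, and $\sigma_i\in\{\pm1\}$ for the sign inside its absolute value. Set
$$q_i=\sum_{k\le i}\nu_k,\qquad \phi_{i+1}=-\frac{\sum_{k\le i}\sigma_k\nu_k}{q_i}\in[-1,1].$$

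Replace the absolute value in $V_e$ by multiplication by $\sigma_i$. The result is $2t\int\nu_i(\phi+\sigma_i)^2d\mu$ plus a constant. It exceeds $3$ at $\phi_i$ and is at most $2$ at $\phi^*$. After $M$ updates, therefore,
$$M\le2t\int\sum_{i\le M}\nu_i\big[(\phi_i+\sigma_i)^2-(\phi^*+\sigma_i)^2\big]\,d\mu .$$

At each point, $\phi_i$ is a running weighted mean of the values $-\sigma_k$. The update formula for a weighted variance gives
$$\min_{z\in\mathbb R}\sum_{i\le M}\nu_i(z+\sigma_i)^2=\sum_{i\le M}\nu_i\Big(1-\frac{\nu_i}{q_i}\Big)(\phi_i+\sigma_i)^2 .$$
So the integrand above is at most $4\sum_i\nu_i^2/q_i$.

Put $u_i=\nu_i/\max_jp^{e_j}\in[0,1]$ and $U_i=\sum_{k\le i}u_k$. Then
$$\frac{u_i^2}{U_i}\le\frac{2u_i}{1+U_i}\le2\log\frac{1+U_i}{1+U_{i-1}} .$$
Summing over $i$ and integrating yields
$$M\le16\,tN\log(1+M).\tag{9}$$
In particular the procedure stops. If it makes $m$ updates, then (9) at $M=m$ makes the claimed bound trivial. Otherwise $M\le16\,tN\log(1+m)$.

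Run the procedure for both targets $L$. Let $\hat h$ be the head with anchors $\hat\eta_0,\hat\eta_1$ and the two resulting kernels $4tw_*\hat\phi+c$.

**Certified environments.** Call an environment *certified* if $b_e=0$, or if all of the following hold:

- $b_e\ge b_*$;
- $\hat\eta_0\le\eta^e\le\hat\eta_1$;
- $V_e(\hat\phi)\le3$ for both targets.

Every training environment is certified. Consider a certified environment with $b_e>0$. The calculation for (6) bounds each mean squared error by
$$\max_{0\le v\le3w(e)}\big[(3w(e)-v)^2+8w_*v\big]\le24\,w(e)^2 .$$
Lemma 3 then gives $R^e_t(\hat h;x)\le48c_0^2\tilde\omega^2\le1120\,\hat\omega^2$.

In the degenerate case $\Delta=0$, predict $\hat\eta_0$ and certify the environments with $b_e=0$ or $\eta^e=\hat\eta_0$. If no environment is active, predict arbitrarily and certify only those with $b_e=0$.

**Compression.** The certified set is determined by an ordered list of
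$$k\le3+32\,tN\log(1+m)$$
training environments, together with side information. The list contains $e_*$, the two extreme environments, and the environments used in the updates. The side information consists of $r$, the two integers $a$, and the position where the second run starts. It takes $O((k+1)t^3)$ values.

Fix a list of indices and the side information. Suppose the resulting set has $\Pi$-mass less than $1-\varepsilon$. Then it contains all unlisted training environments with probability at most $e^{-\varepsilon(m-k)}$.

Take a union bound over all descriptions with $k\le m/2$. With probability at least $1-\delta$, the uncertified mass is
$$O\Big(\frac{k\log(2m)+\log(2tm)+\log(1/\delta)}{m}\Big).$$
Since $N\ge1$, this is the claimed bound. If $k>m/2$, the claim is trivial.

**The converse.** Use the family of Lemma 5 with $x=\star$, $\rho=\epsilon=\frac12$ and $n=\lfloor t/28000\rfloor\ge1$. Then
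$$N\le\tfrac12+\tfrac34B\le B,\qquad 1120\,\hat\omega^2\le1120\cdot24\,\epsilon^2n/t<\epsilon^2 .$$

There are $J=Bn\ge2$ environments. Give mass $u=\min(1/J,1/(2m))$ to each but the first, and the remaining mass to the first. A fresh environment is unseen with probability at least $(J-1)u(1-u)^m\ge Ju/4$.

In an unseen environment, at least one of the two signs gives regret at least $\epsilon^2$. With uniform signs, the expected failure mass is therefore at least $Ju/8=\frac18\min(1,Bn/(2m))$. Some fixed choice of signs attains this. ∎

### A.5 Proofs of Propositions 1 and 2

*Proposition 1.* Let $n=100m$, and let $\mathcal X$ consist of $\star$ and all $z=(z_0,\dots,z_n)\in\{\pm1\}^{n+1}$. Every environment gives mass $\frac12$ to $\star$ and has fair labels elsewhere.

- Environment $0$ is uniform on the cube and has $\eta(\star)=1$. It has $\Pi$-mass $\frac12$.
- Environment $j\in[n]$ reweights the cube by $(1+z_0/5)(1+z_j/2)$ and has $\eta(\star)=0$. It has $\Pi$-mass $\frac1{2n}$.

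The overlap is $3$. Let $g$ equal $z_0$ on the cube and $0$ at $\star$. A blend with weight $\lambda$ on environment $0$ has $\eta(\star)=\lambda$ and $Pg=(1-\lambda)/10$. For two blends, Cauchy–Schwarz gives
$$(Pg-P'g)^2\le D\cdot(Pg^2+P'g^2)=D .$$
So $\omega_s(\star)^2\le100/s$, and $\mathbb E\,\omega_s(X)^2\le50/s$. Part 3 follows from Theorem 2.

Let $M$ count the copies of environment $0$ in training. Pooled ERM predicts $M/m$ at $\star$. Its regret is $\frac12(\frac14+\frac1{4m})\le0.141$, which is part 2.

For either loss, unrestricted ICRM returns the conditional label probability under the training distribution. At $\star$ this is
$$h=\frac{M}{M+\sum_k\Lambda_k},\qquad\Lambda_k=\prod_{i\le t}\frac{p^{e_k}(x_i)}{p^0(x_i)},$$
where the sum is over training environments other than $0$. If $M\ge1$, then $1-h\le\min(1,\sum_k\Lambda_k)\le\sum_k\sqrt{\Lambda_k}$.

Suppose the test environment is some $j\ne0$ that was not seen in training. Independence of the coordinates gives
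$$\mathbb E\sqrt{\Lambda_k}=\Big(\frac12+\frac12\cdot\frac{1.2^{3/2}+0.8^{3/2}}2\cdot\frac{1.5^{1/2}+0.5^{1/2}}2\Big)^t\le0.9903^t\le e^{-t/110}.$$
Conditionally on the test environment being different from $0$, we therefore have
$$\mathbb E(1-h)\le2^{-m}+\frac m{2n}+me^{-t/110}\le0.014 .$$
Hence $\mathbb Eh^2\ge0.972$, while the true label probability is $0$. Such an environment and the query $\star$ occur together with probability $\frac14$. This proves part 1. ∎

*Proposition 2.* Let $\mathcal X=[n]\times\{\pm1\}$. For $\sigma\in[-1,1]^n$, put
$$p^\sigma\big((i,u),1\big)=\frac1{4n},\qquad p^\sigma\big((i,u),0\big)=\frac{1+u\sigma_i}{4n}.$$
This family is convex and has overlap $3$. The function $\eta^\sigma(i,u)=1/(2+u\sigma_i)$ is $1$-Lipschitz in $\sigma_i$, and $D(\sigma,\sigma')\ge(\sigma_i-\sigma_i')^2/(12n)$. So $\omega_t^2\le12n/t$.

Let $\Pi$ be uniform on $\{\pm1\}^n$. Condition on the training environments, which are independent of the test $\sigma$. Fix $u$, and round the prediction at $(i,u)$ to the nearer of $\frac13$ and $1$. This estimates $\sigma_i$, and each mistake costs squared error at least $\frac19$.

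All $n$ estimates come from one summary of at most $n/2$ bits. By Fano's inequality and concavity, their average error probability has binary entropy at least $\frac12$. It is therefore at least $0.11$. Each of the $2n$ queries has mass at least $1/(4n)$, so $\mathcal R\ge0.11/18>1/200$. ∎

### A.6 The Gaussian example

A diffeomorphism changes none of $D$, $N$ or the label probabilities at corresponding points, so we work in the latent space. Let $\varphi$ be the common Gaussian density, and let $Z_0,Z_1$ be the two compact sets of means. Then $N\le\int\sup_{\theta\in Z_0\cup Z_1}\varphi(z-\theta)\,dz<\infty$.

Every blend has the form $p(z,y)=\int_{Z_y}\varphi(z-\theta)\,dG(\theta)$ for a probability measure $G$ on $Z_0\cup Z_1$. These measures form a weakly compact set. Since $Z_0$ and $Z_1$ are disjoint and compact, $\eta(z)$ is continuous on it.

Suppose $\omega_t(z)\not\to0$. Weak limits of pairs witnessing this give measures $G,G'$ with different values of $\eta(z)$. By Fatou's lemma they have equal marginals. Gaussian convolution is injective, so $G=G'$, a contradiction.

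## Appendix B. Related work

**Estimating functionals over convex sets.** Affine estimators are nearly minimax for *linear* functionals, at the rate given by a modulus of continuity (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Lemma 2 follows their approach.

The closest results for *ratios* use a binary search with adaptively chosen tests (Donoho and Liu, 1991; Juditsky and Nemirovski, 2018). From that work one expects $\omega_t$ to be the rate. The new point in Theorem 1 is that two fixed averages attain it in mean square, with an absolute constant and no lower bound on the denominator.

**In-context learning and marginal transfer.** Transformers attain minimax rates with labeled contexts for specific smoothness classes (Kim et al., 2024; Ching et al., 2026).

For unlabeled contexts, Blanchard et al. (2021) prove consistency and generalization bounds for kernel marginal transfer. Liu and Zhou (2026) obtain rates for linear transformers under variation-norm and spectral-decay assumptions, with context length $m^3$. They allow unbounded density ratios, so their assumptions are not comparable with those of Theorem 2. Neither work gives optimality over arbitrary convex families, or matching bounds in $m$ and $t$. Dwork et al. (2025) characterize the number of environments needed by context-free classifiers.

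Barnfield et al. (2026) show that a single linear attention layer can fail to be Bayes optimal. This is compatible with Theorem 1, which allows arbitrary scores and concerns worst-case regret over blends.

The tendency of Bayesian in-context learners to specialize to their training tasks is studied by Raventós et al. (2023) and Cagnetta and Christensen (2026). Proposition 1 is an instance of it. Proposition 2 adapts the familiar indexing argument (Bhattamishra et al., 2024) to independent unlabeled contexts.

**Techniques.** Objective (2) is a least-squares density-ratio loss (Kanamori et al., 2009), also used in contrastive learning (HaoChen et al., 2021). Formula (3) resembles confusion-matrix corrections for label shift (Lipton et al., 2018; Azizzadenesheli et al., 2019). Lemma 4 is the leave-one-out analysis of ridge regression (Zhang, 2003; Mourtada and Rosasco, 2022), with context noise in place of the penalty. Theorem 4 combines Lemmas 1 and 2 with a follow-the-leader regret bound (Cesa-Bianchi and Lugosi, 2006) and sample compression (Littlestone and Warmuth, 1986).
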